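# Quasi-canonical tensor networks are dense among the invariant states of the Bethe lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple-update (SU) and Belief Propagation algorithms estimate the local marginals of a PEPS from its quasi-canonical form. These estimates are the exact marginals of a state on the Bethe lattice, the universal cover of the underlying graph. We prove a converse. If the degrees of the graph lie between $3$ and $\Delta$, every invariant state of its Bethe lattice is reproduced by a quasi-canonical PEPS, with average error $\epsilon$ on balls of radius $r$. The bond dimension depends only on $\epsilon$, $r$, $\Delta$ and the spin dimension. No gap, area law or decay of correlations is assumed. We also prove that every invariant state is a limit of averaged marginals of states on suitably chosen finite covers of large girth. For any nearest-neighbor Hamiltonian on such a graph, three numbers therefore coincide: the best SU energy at unbounded bond dimension, the ground energy of the Bethe lattice, and the limiting minimal ground energy density of covers of large girth. Their common value is computable. Our bound on the bond dimension is not explicit, and we do not show that the SU iteration finds the optimal tensors.

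## I. Introduction

For classical spins, the Bethe-Peierls approximation has an exact meaning. Any locally consistent set of marginals on a graph extends to a Markov random field on its covering tree. Every invariant distribution on that tree is a limit of functions of such fields. The same marginals are also realized, to any accuracy, on finite covers of the graph [1, 2]. Thus the Bethe-Peierls ansatz, the infinite tree and large tree-like graphs all allow the same local statistics.

For quantum spins, the natural counterpart is the mean-field environment of the simple-update (SU) method [3]. Alkabetz and Arad [4] proved that the quasi-canonical form behind this method is a fixed point of Belief Propagation (BP), and so identified it as a Bethe-Peierls approximation. This viewpoint is now widely used [5, 6]. Their theorem concerns the contraction of a given network. It does not say which quantum problem is solved when the network is optimized and its bond dimension grows. Numerical work treats the answer as the ground-state problem on the Bethe lattice [7, 8], or on sparse graphs with few short loops [9]. This presupposes that the ansatz can approximate the relevant states.

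In one dimension it can. Fannes, Nachtergaele and Werner proved that matrix product states are dense among translation-invariant states [10], and quantitative local approximations are known [11, 12]. One cuts the chain into long blocks and neglects their boundaries. On a tree with degrees at least three this fails, because a periodic partition into finite blocks cuts at least a third of the edges. The classical argument fails too, because it copies each spin into many overlapping blocks.

The closest rigorous results known to us need additional hypotheses. They cover valence-bond models on trees [13], states with controlled Schmidt spectra or Rényi entropies [14], strongly injective PEPS [15], and commuting Hamiltonians on graphs of large girth [16]. A general invariant state can have infinite entanglement across every edge.

In this paper we show that the classical picture nevertheless holds for quantum spins. On graphs with degrees between $3$ and $\Delta$, quasi-canonical PEPS locally approximate every invariant state of the Bethe lattice, with a bond dimension independent of the state and of the size of the graph (Theorem IV.1). Every invariant state is also approximately realized, on average, on finite covers of large girth (Theorem V.1). The main step is to show that, unless the energy can be lowered locally, a single edge of a tree can be cut and then repaired locally at an arbitrarily small cost in *total* energy.

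## II. The simple update and the Bethe lattice

Let $G=(V,E)$ be a finite, connected, simple graph of maximal degree at most $\Delta$, with a spin $\mathbb C^d$ at each node. Its *Bethe lattice* $\mathbb T$ is its universal covering tree. Thus $G=\mathbb T/\Gamma$, where the deck group $\Gamma$ acts freely on nodes and edges. If $G$ is $z$-regular, then $\mathbb T$ is the $z$-regular tree and $G$ is a unit cell. The connected finite covers of $G$ are the graphs $\hat G=\mathbb T/\hat\Gamma$ with $\hat\Gamma$ of finite index in $\Gamma$. Their disjoint unions are also called covers.

A state $\omega$ on $\mathbb T$ is a consistent family of reduced density matrices (RDMs) on finite subtrees. It is *invariant* if $\Gamma$ preserves it. Write $\omega_{a,r}$ for its RDM on the ball of radius $r$ around a fixed lift of $a\in V$, and set
$$
\operatorname{dist}_r(\omega,\nu)=\frac1{|V|}\sum_{a\in V}\|\omega_{a,r}-\nu_{a,r}\|_1 .
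$$

Consider a PEPS on $G$ with tensors $T_a$ and positive diagonal edge weights $\lambda_e$, where $\operatorname{Tr}\lambda_e^2=1$. Let $|\phi_a\rangle$ be $T_a$ with $\lambda_e$ absorbed into each virtual leg. The PEPS is *quasi-canonical* if the RDM of $|\phi_a\rangle$ on leg $e$ is $\lambda_e^2$, for every incident pair $a,e$. This is the local canonical condition of Ref. [4].

Copy the tensors to $\mathbb T$. The SU expectation value of an operator $x$ on a finite subtree $S$ is
$$
\nu(x)=\langle\phi_S|\,x\prod_{e\in E(S)}K_e\,|\phi_S\rangle,\qquad
K_e=|\lambda_e^{-1}\rangle\!\rangle\langle\!\langle\lambda_e^{-1}| , \tag{1}
$$
where $|\phi_S\rangle=\bigotimes_{a\in S}|\phi_a\rangle$ and $|M\rangle\!\rangle=\sum_{ij}M_{ij}|ij\rangle$. As we check in the next section, Eq. (1) defines an invariant state, which we call the *mean-field state* of the PEPS. Its two-site RDMs are those used by SU. By Ref. [4] they are also the RDMs of a BP fixed point.

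## III. Partially cut networks

We need an object that interpolates between an arbitrary state and a PEPS. Each node carries a finite-dimensional *register*, which is normally its spin but may temporarily hold other systems. A *network* on $\mathbb T$ consists of:

- a set $C$ of *cut* edges, each with a finite-dimensional virtual leg at both endpoints;
- a state $\sigma$ of all registers and legs that is a product over the components of $\mathbb T\setminus C$;
- for each $e=(a,b)\in C$, an operator $K_e\ge0$ on its two legs such that
$$
\operatorname{Tr}_b[K_e(\mathbb 1\otimes\beta)]=\mathbb 1,\qquad
\operatorname{Tr}_a[K_e(\alpha\otimes\mathbb 1)]=\mathbb 1. \tag{2}
$$

Here $\alpha,\beta$ are the RDMs of $\sigma$ on the two legs. We always restrict a leg to the support of its RDM. The state of the network is defined, for $x$ on the registers of a finite subtree $S$, by
$$
\omega(x)=\sigma\Big(x\prod_{e\in C\cap E(S)}K_e\Big). \tag{3}
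$$
This functional is positive. It is also consistent. Indeed, if $S$ is enlarged across a cut edge, the far leg lies in a new component, and Eq. (2) removes the new factor $K_e$.

A network *lives on* $\hat G$ if it is $\hat\Gamma$-invariant. Its *size* is the largest dimension of a register or leg. It is *complete* if all edges are cut. An invariant state is a network with $C=\emptyset$, and a quasi-canonical PEPS is a complete network.

For an edge $e$ we write $A,B$ for the two branches of $\mathbb T\setminus e$, and $\omega_A,\omega_B$ for the restrictions of $\omega$ to them.

**Lemma III.1.** *Let a network of size $q$, with state $\omega$, live on $\hat G$.*

*(a) Apply two-site channels, with output registers of dimension at most $q'$, to the edges of a matching, in a $\hat\Gamma$-invariant way. The result is the state of a network on $\hat G$ with the same cut edges and size at most $q^2q'$.*

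*(b) Let $C'$ be a $\hat\Gamma$-invariant set of uncut edges. Suppose that the two endpoints of each hold copies of a classical label. Then there is a network on $\hat G$ of size at most $q$, with cut set $C\cup C'$, in which these copies become legs. Its state agrees with $\omega$ on subtrees containing no edge of $C'$. On subtrees containing exactly one such edge it equals $\sum_z p_z\,\omega^z_A\otimes\omega^z_B$. Here $p_z$ is the probability that the label of this edge is $z$, and $\omega^z$ is the conditional state.*

Part (a) is an untruncated SU step for mixed states. In part (b) the two sides of an edge are resampled independently given their common label.

**Lemma III.2.** *(a) If a complete network of size $q$ lives on an $N$-sheeted cover, the average of the $\Gamma$-translates of its state comes from a complete network on $G$ of size at most $Nq$. The same holds for a uniform mixture of $N$ complete networks of size $q$ on $G$.*

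*(b) If all degrees of $G$ are at least $3$, the state of a complete network of size $q$ on $G$ is the mean-field state of a quasi-canonical PEPS, with bond dimension bounded in terms of $q$ and $\Delta$. For arbitrary degrees this holds if each tensor may have an additional purifying leg of bounded dimension, which is traced out.*

The idea in (b) is to hide the purifying legs in the virtual bonds with a secret-sharing code [17], as in holographic codes [18]. Both lemmas are proved in Appendix A.

## IV. SU and the Bethe lattice

**Theorem IV.1.** *For all $\epsilon>0$ and $r,d,\Delta$ there is $D=D(\epsilon,r,d,\Delta)$ with the following property. Let all degrees of $G$ lie between $3$ and $\Delta$, and let $\omega$ be an invariant state on its Bethe lattice. Then some quasi-canonical PEPS on $G$, of physical dimension $d$ and bond dimension at most $D$, has a mean-field state $\nu$ with*
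$$\operatorname{dist}_r(\omega,\nu)\le\epsilon .$$
*If smaller degrees are present, the same holds with a purifying leg of dimension at most $D$ at each node.*

By duality, it is enough to match the energy of $\omega$ for one Hamiltonian at a time. An *interaction* on a tree is a family of Hermitian operators $h_v$, with $\|h_v\|\le1$ and $h_v$ supported on the ball of radius $r$ around $v$. Let $X_R(e)$ be the set of nodes within distance $R$ of an endpoint of $e$. We use two kinds of *moves of size $R$* at $e$.

- A *cooling move* applies a channel $\Phi$ on $X_R(e)$, so that $\omega'=\Phi(\omega)$.
- A *cutting move* first applies a quantum instrument on $X_R(e)$ with at most $R$ outcomes, giving the state $\omega^z$ with probability $p_z$. It then decouples the two branches and applies a channel $\Phi_z$ on $X_R(e)$:
$$
\omega'=\sum_zp_z\,\Phi_z(\omega_A^z\otimes\omega_B^z). \tag{4}
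$$

The *cost* of a move is $\sum_v[\omega'(h_v)-\omega(h_v)]$. Only terms whose ball meets $X_R(e)$ contribute.

**Lemma IV.2.** *For all $\epsilon>0$ and $r,d,\Delta$ there are $R$ and $\gamma>0$ with the following property. For every tree of maximal degree at most $\Delta$, every interaction, every state and every edge, there is a cooling move of size $R$ and cost at most $-\gamma$, or a cutting move of size $R$ and cost at most $\epsilon$.*

The cost is not divided by the volume of $X_R(e)$, and this is what overcomes the large boundaries of the tree. The idea of the proof is that a state with no cooling move is a ground state. The instrument identifies its phase at almost no energy cost. Within one phase, decoupling the branches does not raise the lowest attainable energy, and a local channel can remove almost all of the excess. The full proof is in Appendix B.

*Proof of Theorem IV.1.* Below, "bounded" means bounded in terms of $\epsilon,r,d,\Delta$. Take $R,\gamma$ from Lemma IV.2 and put $\ell=2R+2r$.

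*Step 1: a cover with few sheets.* Color the edges of $G$ properly with $2\Delta$ colors. The free product of $2\Delta$ copies of $\mathbb Z_2$, with generators $s_c$, is residually finite. So it has a finite quotient $F$ in which no nonempty reduced word of length at most $\ell+2$ is trivial. On $V\times F$, join $(a,f)$ to $(b,fs_c)$ whenever $(a,b)$ has color $c$. A component $\hat G$ of this graph is a cover of girth larger than $\ell+2$ with a bounded number of sheets.

Now color the edges of $\hat G$ greedily with a bounded number $\chi$ of colors, so that distinct edges within distance $\ell$ get different colors. In the lifted coloring of $\mathbb T$, distinct edges of one color are more than $\ell$ apart.

*Step 2: cutting the edges.* Fix a $\Gamma$-invariant interaction. For a network on $\hat G$, let $\mathcal E\in[-1,1]$ be its energy per node of $\hat G$, and let $u\le\Delta/2$ be its number of uncut edges per node. Define
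$$\Psi=\mathcal E+2\epsilon u .$$
Start from $\omega$ with no edges cut, and call its energy $\mathcal E_0$.

While $u>\epsilon$, choose a color that contains at least a fraction $1/\chi$ of the uncut edges. At each uncut edge of this color, take the move that Lemma IV.2 gives for the current state, choosing $\hat\Gamma$-invariantly. Perform all these moves together.

The result is again a network. A channel or instrument on $X_R(e)$ is a bounded sequence of two-site channels: bring the spins to an endpoint of $e$, act there, and return them. Lemma III.1(a) therefore applies. For a cutting move, make three copies of the outcome $z$. Two are used in Lemma III.1(b), and the third controls $\Phi_z$ and is then discarded. The new size is bounded by a function of the old size and of $R,d,\Delta$.

Each ball of radius $r$ meets at most one of the chosen sets $X_R(e)$. If it meets none, its RDM is unchanged. If it meets $X_R(e)$, apply Lemma III.1(b) to the union of the ball with $X_R(e)$. This shows that its RDM is the one produced by the move at $e$ alone. Hence the costs add, and one round lowers $\Psi$ by at least $\epsilon\min(\gamma,\epsilon)/\chi$.

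Since $-1\le\Psi\le1+\epsilon\Delta$, the process stops after a bounded number of rounds. At that point $u\le\epsilon$ and $\mathcal E\le\mathcal E_0+\epsilon\Delta$. Cut the remaining edges by Lemma III.1(b) with trivial labels. Let $b=b(r,\Delta)$ bound the number of radius-$r$ balls that contain a given edge. This last step raises $\mathcal E$ by at most $2b\epsilon$.

By Lemma III.2(a), we obtain a complete network on $G$ of size at most a bounded number $q$, with energy at most $\mathcal E_0+\epsilon'$, where $\epsilon'=(\Delta+2b)\epsilon$.

*Step 3: from energies to states.* Let $\mathcal S$ be the set of states of complete networks on $G$ of size at most $q$. Invariant interactions form the unit ball of the norm dual to $\operatorname{dist}_r$. Step 2 and the separation theorem give
$$
\operatorname{dist}_r(\omega,\operatorname{conv}\mathcal S)
=\sup_h\inf_{\nu\in\mathcal S}\frac1{|V|}\sum_{a}[\nu(h_a)-\omega(h_a)]\le\epsilon' .
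$$
Choose a finite mixture $\bar\nu$ of elements of $\mathcal S$ within $2\epsilon'$ of $\omega$. We shorten it by Maurey's sampling argument. Draw $k$ of its terms independently and average them. If $m$ bounds the Hilbert-space dimension of a ball, then $\|\cdot\|_1\le\sqrt m\,\|\cdot\|_2$ shows that the expected distance from $\bar\nu$ is at most $\sqrt{m/k}$.

So a uniform mixture of boundedly many elements of $\mathcal S$ is within $3\epsilon'$ of $\omega$. Apply both parts of Lemma III.2 and rescale $\epsilon$. ∎

## V. Finite graphs of large girth

Let $G'$ be a finite cover of $G$ of girth at least $2r+2$, and let $\psi$ be a state of its spins. The covering map identifies the radius-$r$ balls around all lifts of $a\in V$. Let $\psi_{a,r}$ be the average of their RDMs.

Along a sequence of covers whose girth diverges, any limit point of these averages is an invariant state on $\mathbb T$. The converse also holds, with no lower bound on the degrees.

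**Theorem V.1.** *Let $\omega$ be an invariant state on the Bethe lattice of $G$. For all $\epsilon>0$, $r$ and $g\ge2r+2$ there are a finite cover $G'$ of girth at least $g$, not necessarily connected, and a pure state $\psi$ of its spins, such that $\|\psi_{a,r}-\omega_{a,r}\|_1\le\epsilon$ for all $a\in V$.*

The proof rests on the following lemma.

**Lemma V.2.** *Let $\nu$ be the state of a complete network on a cover $\hat G$ of girth at least $2r+2$. For every $\epsilon>0$ there are $n$ and a finite ensemble of pairs $(G',\psi)$, each an $n$-sheeted cover of $\hat G$ with a pure state, such that $\|\mathbb E\,\psi_{a,r}-\nu_{a,r}\|_1\le\epsilon$ for all nodes $a$ of $\hat G$.*

The idea is to prepare many copies of each node and to let a measurement on the virtual legs choose the cover. This resembles port-based teleportation [19] and convex splitting [20], but here almost all ports must be matched at once. We achieve this by mixing in a few random decoy legs, in the spirit of privacy amplification by shuffling [21]. The proof is in Appendix C.

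*Proof of Theorem V.1.* The proof of Theorem IV.1 gives a complete network on $G$ whose state is within $\epsilon/(3|V|)$ of $\omega$ in $\operatorname{dist}_r$. Lift it to a cover of girth at least $g$, which exists by Step 1, and apply Lemma V.2 with error $\epsilon/3$. Approximate the probabilities of the ensemble by rationals. Take the disjoint union of its covers with the corresponding multiplicities, and the product of their states. ∎

Now let $H=\sum_{(a,b)\in E}h_{ab}$ with $\|h_{ab}\|\le1$, and lift it to all covers. Define three energies per node:

- $e_{\rm Bethe}$ is the minimum over invariant states on $\mathbb T$;
- $e_{\rm SU}(D)$ is the infimum of the mean-field energy over quasi-canonical PEPS on $G$ of bond dimension at most $D$;
- $e_{\rm cov}(g)$ is the infimum of the exact ground energy per node over finite covers of girth at least $g$.

**Corollary V.3.** *If all degrees of $G$ lie between $3$ and $\Delta$, then*
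$$
\lim_{D\to\infty}e_{\rm SU}(D)=e_{\rm Bethe}=\lim_{g\to\infty}e_{\rm cov}(g).
$$
*For fixed $d,\Delta$, the first limit is uniform in $G$ and $H$. If the entries of the $h_{ab}$ have rational real and imaginary parts, an algorithm computes $e_{\rm Bethe}$ to any given accuracy.*

*Proof.* Mean-field states are invariant, so Theorem IV.1 gives $0\le e_{\rm SU}(D)-e_{\rm Bethe}\le\epsilon\Delta/2$ for $D\ge D(\epsilon,1,d,\Delta)$. Theorem V.1 gives $e_{\rm cov}(g)\le e_{\rm Bethe}$. The reverse inequality holds in the limit, because limit points of states on covers are invariant.

For computability, minimize the energy over invariant assignments of density matrices to the radius-$R$ balls of $\mathbb T$ that agree on overlaps. These finite semidefinite programs give lower bounds, which increase to $e_{\rm Bethe}$ by compactness. The numbers $e_{\rm SU}(D)$ are upper bounds that decrease to it. Each bound is the value of a semialgebraic problem and is computable by quantifier elimination. Compute both sequences until they are close enough. ∎

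## VI. Discussion

Alkabetz and Arad showed that the SU environment is a Bethe-Peierls approximation. Our results say what this ansatz describes at large bond dimension: for degrees at least three, its closure is the whole set of invariant states of the Bethe lattice. No invariant phase is locally out of its reach, however entangled that phase is. Its marginals are also physical, in the sense that they are approached by averaged marginals of finite quantum systems.

These are existence results. They concern the mean-field state of the PEPS, and not the vector obtained by contracting it on $G$. The BP fixed points that we construct need not be attracting, and imaginary-time SU may fail to reach them. The cover in Theorem V.1 is chosen to suit the state. A prescribed graph of large girth can be frustrated, already for classical spins.

Two questions seem natural. The first is how $D$ grows with $1/\epsilon$. The only non-explicit constants in Theorem IV.1 come from Lemma IV.2, so a quantitative form of that lemma would give a bound. The second is whether the states in Theorem V.1 can always be prepared by circuits of constant depth. Our construction uses measurements, and we do not know whether they can be avoided.

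## References

1. P. O. Vontobel, *Counting in graph covers*, IEEE Trans. Inf. Theory **59**, 6018 (2013).
2. L. Bowen, *Periodicity and circle packings of the hyperbolic plane*, Geom. Dedicata **102**, 213 (2003).
3. H. C. Jiang, Z. Y. Weng and T. Xiang, Phys. Rev. Lett. **101**, 090603 (2008).
4. R. Alkabetz and I. Arad, *Tensor Networks contraction and the Belief Propagation algorithm*, arXiv:2008.04433.
5. J. Tindall and M. T. Fishman, *Gauging tensor networks with belief propagation*, arXiv:2306.17837.
6. J. Tindall et al., *Belief Propagation for Tensor Networks: A Free Energy Perspective*, arXiv:2612.13693.
7. D. Nagaj, E. Farhi, J. Goldstone, P. Shor and I. Sylvester, arXiv:0712.1806.
8. W. Li, J. von Delft and T. Xiang, arXiv:1209.2387.
9. S. Sahu and B. Swingle, arXiv:2206.04701.
10. M. Fannes, B. Nachtergaele and R. F. Werner, *Abundance of translation invariant pure states on quantum spin chains*, Lett. Math. Phys. **25**, 249 (1992).
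11. A. M. Dalzell and F. G. S. L. Brandão, Quantum **3**, 187 (2019).
12. Y. Huang, arXiv:1903.10048.
13. M. Fannes, B. Nachtergaele and R. F. Werner, *Ground states of VBS models on Cayley trees*, J. Stat. Phys. **66**, 939 (1992).
14. T. Barthel, *Tree tensor network states represent low-energy states faithfully*, arXiv:2512.20215.
15. S. Midha, Y. F. Zhang, D. Malz, D. A. Abanin and S. Gopalakrishnan, arXiv:2604.21919.
16. M. B. Hastings, Quantum Inf. Comput. **13**, 393 (2013).
17. R. Cleve, D. Gottesman and H.-K. Lo, Phys. Rev. Lett. **83**, 648 (1999).
18. F. Pastawski, B. Yoshida, D. Harlow and J. Preskill, JHEP **06** (2015) 149.
19. S. Ishizaka and T. Hiroshima, Phys. Rev. Lett. **101**, 240501 (2008).
20. A. Anshu, V. K. Devabathini and R. Jain, Phys. Rev. Lett. **119**, 120506 (2017).
21. B. Balle, J. Bell, A. Gascón and K. Nissim, *The privacy blanket of the shuffle model*, CRYPTO 2019.
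22. O. Bratteli and D. W. Robinson, *Operator Algebras and Quantum Statistical Mechanics*, Vols. 1 and 2, 2nd ed., Springer.
23. A. Connes, *Classification of injective factors*, Ann. Math. **104**, 73 (1976).
24. E. G. Effros and E. C. Lance, *Tensor products of operator algebras*, Adv. Math. **25**, 1 (1977).
25. R. T. Powers and E. Størmer, Commun. Math. Phys. **16**, 1 (1970).

## Appendix A: Proofs of Lemmas III.1 and III.2

### 1. Proof of Lemma III.1

(a) A channel on an uncut edge is applied directly to $\sigma$. Consider a channel $\Phi$ on a cut edge $e=(a,b)$, with outputs $O_a,O_b$. Let $\sigma_a$ be the RDM of $\sigma$ on the register and the $e$-leg at $a$, and let $P_a$ be its support. Define $\sigma_b,P_b$ likewise. The map
$$\mathcal K(X)=\Phi\big(\operatorname{Tr}_{\rm legs}[K_eX]\big)$$
is completely positive on operators on $P_a\otimes P_b$. By Eq. (2), $\operatorname{Tr}\mathcal K(X\otimes\sigma_b)=\operatorname{Tr}X$, and symmetrically.

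Let $O_a'$ be a copy of $O_a$. Put $W_a=P_a\otimes O_a'$ and $J_a(X)=X\otimes|\mathbb 1\rangle\!\rangle\langle\!\langle\mathbb 1|_{O_a'O_a}$, and likewise for $b$. The Choi representation gives $K''\ge0$ on $W_a\otimes W_b$ with
$$\mathcal K(X)=\operatorname{Tr}_{W_aW_b}[K''(J_a\otimes J_b)(X)] .$$
Set $m_a=\operatorname{Tr}_{W_b}[K''(\mathbb 1_{W_a}\otimes\sigma_b\otimes\mathbb 1_{O_b'})]$, and define $m_b$ symmetrically. As $\sigma_a,\sigma_b$ have full rank on $P_a,P_b$, the operator $K''$ is supported on $\operatorname{supp}m_a\otimes\operatorname{supp}m_b$. Take these supports as the new legs, and define
$$
\Lambda_a(X)=m_a^{1/2}J_a(X)m_a^{1/2},\qquad
K'_e=(m_a\otimes m_b)^{-1/2}K''(m_a\otimes m_b)^{-1/2},
$$
with $\Lambda_b$ defined in the same way.

Then $\operatorname{Tr}\Lambda_a(X)=\operatorname{Tr}\mathcal K(X\otimes\sigma_b)=\operatorname{Tr}X$, so $\Lambda_a$ and $\Lambda_b$ are channels. Apply them to $\sigma$. This preserves the product structure and the RDMs of all other legs. The new leg at $b$ has RDM $\beta'=m_b^{1/2}(\sigma_b\otimes\mathbb 1)m_b^{1/2}$, so
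$$\operatorname{Tr}_b[K_e'(\mathbb 1\otimes\beta')]=m_a^{-1/2}m_am_a^{-1/2}=\mathbb 1 ,$$
and symmetrically. This is Eq. (2).

Finally, $\operatorname{Tr}_{W_aW_b}[K'_e(\Lambda_a\otimes\Lambda_b)(\cdot)]=\mathcal K$ as maps. Insert this identity into Eq. (3) for a subtree that contains the matching partner of each of its matched nodes. Every finite subtree lies in such a subtree, so the new network has the required state. Also $\dim W_a\le q^2q'$.

(b) Use the two copies of the label as legs, with $K_e=\sum_{z:\,p_z>0}p_z^{-1}|zz\rangle\langle zz|$. This satisfies Eq. (2). Replace $\sigma$ by the product of its restrictions to the components of $\mathbb T\setminus(C\cup C')$.

A subtree $S$ meets each old component in a connected set. If $S$ contains no edge of $C'$, this set lies in one new component. So $\sigma$ is unchanged on the registers and legs at $S$, and Eq. (3) is unchanged.

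If $S$ contains exactly one edge $(a,b)\in C'$, apply this observation to $S\cap A$ and $S\cap B$. Equation (3) then assigns to a product $x_Ax_B$ the value
$$\sum_zp_z^{-1}\,\omega\big(x_A|z\rangle\langle z|_a\big)\,\omega\big(x_B|z\rangle\langle z|_b\big)=\sum_zp_z\,\omega^z(x_A)\,\omega^z(x_B).\qquad∎$$

### 2. Proof of Lemma III.2

(a) A complete network consists of node states $\sigma_{\hat a}$ and edge operators $K_{\hat e}$. Let each leg on $G$ be the direct sum of the legs above it, and set
$$\sigma_a=\frac1N\sum_{\hat a\mapsto a}\sigma_{\hat a},\qquad K_e=N\sum_{\hat e\mapsto e}K_{\hat e}.$$
Equation (2) holds. In Eq. (3), only the $N$ consistent lifts of $S$ contribute, each with weight $N^{-|S|}N^{|S|-1}=1/N$. For a mixture, use $N$ disjoint copies of $G$ as the cover.

(b) Orient each edge $e=(a,b)$. Work in an eigenbasis of $\alpha$, put $\lambda=\alpha^{1/2}$, and apply to the leg at $b$ the completely positive map
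$$\Lambda(Y)=\lambda\,\big(\operatorname{Tr}_b[K_e(\mathbb 1\otimes Y)]\big)^{T}\lambda .$$
By Eq. (2), it preserves the trace and $\Lambda(\beta)=\lambda^2$. Moreover,
$$\langle\!\langle\lambda^{-1}|X\otimes\Lambda(Y)|\lambda^{-1}\rangle\!\rangle=\operatorname{Tr}[K_e(X\otimes Y)].$$
So we may assume that both legs have RDM $\lambda^2$ and that $K_e$ is as in Eq. (1). Purifying each $\sigma_a$ gives a quasi-canonical PEPS with purifying legs.

To remove these legs, embed them in $\mathbb C^p$ for a prime $p\ge\max(\Delta,q^{\Delta+1})$. At a node of degree $k\ge3$, apply the isometry
$$J|s\rangle=p^{-1/2}\sum_{t\in\mathbb Z_p}|t,\,t+s,\,\dots,\,t+(k-1)s\rangle ,$$
and append one output to each virtual leg. Any two outputs determine $(s,t)$. Hence, for an operator $O$ on a single output,
$$J^\dagger OJ=p^{-1}(\operatorname{Tr}O)\,\mathbb 1. \tag{5}$$
Each enlarged leg therefore has RDM $\lambda^2\otimes\mathbb 1/p$, and the new PEPS is quasi-canonical.

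In Eq. (1), each edge of $S$ acquires the factor $p|\mathbb 1\rangle\!\rangle\langle\!\langle\mathbb 1|$. A leaf of $S$ meets only one such factor, and Eq. (5) replaces it by the identity. Removing leaves one at a time shows that the mean-field state is unchanged. ∎

*Remark.* One may also require that the PEPS contracts to a nonzero vector on $G$. Add one basis vector $|*\rangle$ to each bond, replace $\phi_a$ by $\sqrt{1-t}\,\phi_a\pm\sqrt t\,|0\rangle|*\cdots*\rangle$, and replace $\lambda$ by $\sqrt{1-t}\,\lambda\oplus\sqrt t$. This PEPS is quasi-canonical, and its mean-field state has moved by at most $2t$. Changing the sign at one node changes the contracted vector, so one choice of signs gives a nonzero vector.

## Appendix B: Proof of Lemma IV.2

Fix a tree, an interaction and an edge $e$. Let $\mathcal A$ be the norm closure of the local operators. For local $x$, write $[H,x]=\sum_v[h_v,x]$ and $\delta(x)=i[H,x]$. A state is a *ground state* if $\omega(x^\dagger[H,x])\ge0$ for all local $x$.

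We denote the GNS representation of $\omega$ by $(\mathcal H,\pi,\Omega)$ and put $\mathcal M=\pi(\mathcal A)''$. The space $\mathcal H$ is separable. The state is a *factor state* if $\mathcal M$ has trivial center. We use the following known facts.

**(F1)** The closure of $\delta$ generates a strongly continuous automorphism group $\tau_t$ of $\mathcal A$. In particular, local operators are a core for its generator [22, Thm. 6.2.4].

**(F2)** For a ground state, $\tau_t$ is implemented by $e^{itL}$, where $L\ge0$, $L\Omega=0$ and $e^{itL}\in\mathcal M$ [22, Prop. 5.3.19].

**(F3)** Suppose that a unitary group with generator bounded below leaves a von Neumann algebra invariant under conjugation. Then the same automorphisms are implemented by a unitary group inside that algebra, with nonnegative generator (Borchers–Arveson) [22, Thm. 3.2.46].

**(F4)** Let $\mathcal N$ be a factor on a separable space $\mathcal H$, generated by an increasing sequence of matrix algebras. Then $\|\sum_ix_iy_i\|\le\|\sum_ix_i\otimes y_i\|_{\mathcal H\otimes\mathcal H}$ for $x_i\in\mathcal N$ and $y_i\in\mathcal N'$ [23, 24].

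**(F5)** Every state $\omega$ has a central measure $\mu$, concentrated on factor states. There is a projection-valued measure $S\mapsto P_S$ in the center of $\mathcal M$ with $\langle\Omega|P_S\pi(x)|\Omega\rangle=\int_S\omega'(x)\,d\mu(\omega')$ [22, Secs. 4.1.3 and 4.2.2].

### 1. Local approximation with control of the energy

**Lemma B.1.** *Let $\pi$ be a representation on a separable space in which $e^{itL}$ implements $\tau_t$. Let $Y=Y^\dagger\in\pi(\mathcal A)''\otimes M_k$. Suppose that $t\mapsto e^{itL}Ye^{-itL}$ is continuously differentiable in norm, with derivative $Y'$ at $0$. Then for every vector $\xi$ there are local unitaries $u_n\in\mathcal A\otimes M_k$ with*
$$
\pi(u_n)\xi\to e^{iY}\xi,\qquad
\langle\xi|\pi(u_n^\dagger[H,u_n])|\xi\rangle\to\int_0^1\langle\xi|e^{-isY}Y'e^{isY}|\xi\rangle\,ds .
$$

*Proof.* For local Hermitian $y$ and $u=e^{iy}$, we have $u^\dagger[H,u]=\int_0^1e^{-isy}\delta(y)e^{isy}ds$. Both right-hand sides in the lemma are continuous in the pair $(Y,Y')$ under bounded strong convergence. So it suffices to reach $(Y,Y')$ from pairs $(\pi(y),\pi(\delta y))$ by successive limits of this kind.

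By Kaplansky's theorem, there is a bounded sequence of Hermitian $x_n\in\mathcal A\otimes M_k$ with $\pi(x_n)\to Y$ strongly. For a smooth, compactly supported probability density $f$, set $x_n^f=\int f(t)\tau_t(x_n)dt$. Then $\delta(x_n^f)=-\int f'(t)\tau_t(x_n)dt$. By dominated convergence, $(\pi(x_n^f),\pi(\delta x_n^f))$ tends boundedly and strongly to the $f$-average of the time translates of $(Y,Y')$.

This average tends in norm to $(Y,Y')$ as the support of $f$ shrinks to $0$. Finally, by (F1), each $x_n^f$ is a limit of local Hermitian operators in the graph norm of $\delta$. ∎

We regard $\mathbb C^k$ as an ancilla prepared in $|0\rangle$. Discarding it after $u_n$ gives a local channel, and measuring it gives a local instrument. In both cases the mean change of energy is the expectation of $u_n^\dagger[H,u_n]$.

### 2. Factor ground states

For a local channel $\Phi$, let $c_\Phi(\omega)$ be the cost of the move $\omega\mapsto\Phi(\omega_A\otimes\omega_B)$. Let $w$ be the sum of the terms $h_v$ whose ball contains $e$. Then
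$$c_{\rm id}(\omega)=(\omega_A\otimes\omega_B)(w)-\omega(w)\le2\|w\| .$$

**Lemma B.2.** *If $\omega$ is a factor ground state, then $\inf_\Phi c_\Phi(\omega)\le0$.*

*Proof.* Let $\mathcal M_A,\mathcal M_B$ be the von Neumann algebras generated by the two branches. They commute and together generate $\mathcal M$. Their centers lie in the center of $\mathcal M$, so both are factors.

*Splitting the Hamiltonian.* The operator $L_0=L-\pi(w)$ is bounded below and implements the dynamics without $w$, which preserves each branch. By (F3), there are $H_A,H_B\ge0$, affiliated with $\mathcal M_A,\mathcal M_B$, that implement this dynamics on the two algebras.

By (F2) and the Trotter formula, $e^{itL_0}\in\mathcal M$. So $e^{itL_0}e^{-itH_A}e^{-itH_B}$ lies in $\mathcal M$ and commutes with $\mathcal M_A$ and $\mathcal M_B$. It is therefore a scalar, and for some real $c$,
$$L=H_A+H_B+c+\pi(w).$$
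In particular, $\Omega$ lies in the domains of $H_A$ and $H_B$.

On $\mathcal H\otimes\mathcal H$, define the representation $\hat\pi(x_Ax_B)=\pi(x_A)\otimes\pi(x_B)$. It generates the factor $\mathcal N=\mathcal M_A\bar\otimes\mathcal M_B$. The vector $\Xi=\Omega\otimes\Omega$ represents $\omega_A\otimes\omega_B$. The operator
$$\hat L=H_A\otimes\mathbb 1+\mathbb 1\otimes H_B+c+\hat\pi(w)$$
is bounded below, is affiliated with $\mathcal N$, and implements $\tau_t$. Since $L\Omega=0$,
$$\langle\Xi|\hat L|\Xi\rangle=c_{\rm id}(\omega). \tag{6}$$

*The bottom of the spectrum.* We claim that $\inf\operatorname{spec}\hat L\le0$. Define $L_n$ and $\hat L_n$ by replacing $H_A,H_B$ with $\min(H_A,n),\min(H_B,n)$. By (F4), $x\otimes y\mapsto xy$ extends to a unital $*$-homomorphism of $C^*$-algebras, which sends $\hat L_n$ to $L_n$. Hence
$$\inf\operatorname{spec}\hat L_n\le\inf\operatorname{spec}L_n\le\langle\Omega|L_n|\Omega\rangle\le0 .$$
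For $x,y\ge0$ and $s>0$, the numbers $(x+y+s)^{-1}$ and $(\min(x,n)+\min(y,n)+s)^{-1}$ differ by at most $1/n$. A Neumann series in $c+\hat\pi(w)$ then shows that $(\hat L_n+s)^{-1}\to(\hat L+s)^{-1}$ in norm for large $s$. The bottoms of the spectra converge, which proves the claim.

*Removing the excess energy.* Fix $\eta>0$. Let $P\ne0$ be the spectral projection of $\hat L$ on $(-\infty,\eta]$. Let $Q\ge P$ be its spectral projection on $(-\infty,n]$, with $n$ so large that $\langle\Xi|(\mathbb 1-Q)\hat L|\Xi\rangle<\eta$. Both lie in $\mathcal N$.

In a factor, any two nonzero projections have equivalent nonzero subprojections. A maximality argument therefore gives countably many partial isometries $v_j\in\mathcal N$ with
$$\sum_jv_j^\dagger v_j=Q,\qquad v_jv_j^\dagger\le P .$$
Put $Q_m=\sum_{j=1}^mv_j^\dagger v_j$, $W=\sum_{j=1}^mv_j\otimes|j\rangle\langle0|$ and $Y=\frac\pi2(W+W^\dagger)$. Then $W$ is a partial isometry with $W^2=0$, so
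$$e^{iY}(\Xi\otimes|0\rangle)=(\mathbb 1-Q_m)\Xi\otimes|0\rangle+i\sum_{j=1}^mv_j\Xi\otimes|j\rangle .$$
The expectation of $\hat L$ in this vector is at most
$$\eta+\langle(\mathbb 1-Q_m)\Xi|\hat L|(\mathbb 1-Q_m)\Xi\rangle .$$
Since $Q\hat L$ is bounded and $Q_m\uparrow Q$, this is less than $2\eta$ for large $m$.

Because $Y=QYQ$, Lemma B.1 applies with $Y'=i[Q\hat L,Y]$. Its integral equals the change in the expectation of $\hat L$ under $e^{iY}$. Adding this change to Eq. (6), we obtain a local channel with $c_\Phi(\omega)<3\eta$. ∎

### 3. General ground states

**Lemma B.3.** *For every $\epsilon>0$, every ground state has a cutting move of cost less than $\epsilon$.*

*Proof.* Take $\mu$ and $P_S$ from (F5). By (F2), the central projections $P_S$ commute with $L$. For local $x$,
$$\int_S\omega'(x^\dagger[H,x])\,d\mu(\omega')=\langle P_S\pi(x)\Omega|L|P_S\pi(x)\Omega\rangle\ge0 .$$
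Applying this to all $S$ and to the countably many local $x$ with rational entries shows that $\mu$-almost every $\omega'$ is a ground state.

By Lemma B.2, almost every $\omega'$ has a local channel $\Phi$ with $c_\Phi(\omega')<\epsilon/2$. The function $c_\Phi$ is weak-$*$ continuous, so this inequality holds on a closed convex neighborhood of $\omega'$. The state space is compact and metrizable, so countably many of these neighborhoods cover a set of full measure.

We can thus partition the state space into Borel sets $S_0,\dots,S_k$ such that $2\|w\|\mu(S_0)<\epsilon/2$, and each $S_z$ with $z\ge1$ lies in one such neighborhood, with channel $\Phi_z$. Put $\Phi_0=\mathrm{id}$ and $p_z=\mu(S_z)$. When $p_z>0$, let $\omega^z$ be the barycenter of $\mu$ conditioned on $S_z$. For $z\ge1$ it lies in the same closed convex neighborhood. Hence
$$\sum_zp_z\,c_{\Phi_z}(\omega^z)<\epsilon. \tag{7}$$

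Choose Hermitian matrices $y_z$ on $\mathbb C^{k+1}$ with $e^{iy_z}|0\rangle=|z\rangle$, and set $Y=\sum_zP_{S_z}\otimes y_z$. Then $Y'=0$ and
$$e^{iY}(\Omega\otimes|0\rangle)=\sum_zP_{S_z}\Omega\otimes|z\rangle .$$
Lemma B.1 gives local instruments whose unnormalized output states tend in norm to $p_z\omega^z$, and whose mean energy change tends to zero. Use them in Eq. (4) with the channels $\Phi_z$. The cost is the energy change of the instrument plus the mean of $c_{\Phi_z}$ over its outputs. It tends to the left-hand side of Eq. (7). ∎

### 4. Uniformity

First, a state with no cooling move of negative cost is a ground state. The unitaries $e^{ity}$, for small $t$ of both signs, give $\omega([H,y])=0$ for all local Hermitian $y$. The channel with Kraus operators $\sqrt t\,x$ and $(\mathbb 1-tx^\dagger x)^{1/2}$ has cost
$$t\,\omega\big(x^\dagger[H,x]-\tfrac12[H,x^\dagger x]\big)+O(t^2).$$
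Hence $\omega(x^\dagger[H,x])\ge0$. By Lemma B.3, every state therefore has a cooling move of negative cost or a cutting move of cost less than $\epsilon$, of some finite size.

Suppose now that Lemma IV.2 is false. For each $n$, choose a tree, edge, interaction and state that violate it with $R=n$ and $\gamma=1/n$. Pass to a subsequence along which every ball around the edge is eventually constant, and the interactions and RDMs on it converge.

The limit has a move of some finite size, which is either cooling with negative cost or cutting with cost less than $\epsilon$. The cost of this fixed move is a continuous function of finitely many $h_v$ and of one finite RDM. This remains true where some $p_z$ vanishes, since the corresponding term in Eq. (4) has norm $p_z$. For large $n$, the same move contradicts the choice of the $n$-th example. ∎

## Appendix C: Proof of Lemma V.2

Let $\sigma_a,K_e$ be the data of the complete network on $\hat G$. Constants below may depend on these data.

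### 1. Decoys

Choose $s\ge1$ and, for each leg, density matrices $\chi_0,\dots,\chi_s$ that span its Hermitian operators. For an integer $\ell\to\infty$, put
$$M=\lfloor\ell^{3/2}\rfloor,\qquad n=M+s\ell .$$
Then $M/n\to1$ and $M/\ell^2\to0$.

Define a state $\Theta$ on $s\ell$ copies of a leg as follows. Draw $n_1,\dots,n_s$ independently and uniformly from $\{0,\dots,\ell-1\}$. Prepare $n_\mu$ copies of $\chi_\mu$ for each $\mu\ge1$, and fill the remaining places with $\chi_0$.

Let $\operatorname{Sym}$ denote averaging over permutations of the copies. Adding a copy of $\chi_\mu$ in place of a copy of $\chi_0$ only shifts the uniform variable $n_\mu$ by one. Hence
$$\big\|\operatorname{Sym}\big((\chi_\mu-\chi_0)\otimes\Theta\big)\big\|_1\le2/\ell. \tag{8}$$

At each node $a$, independently, prepare $n$ *slots*, each containing a spin and one leg for every incident edge. Put $M$ slots in the state $\sigma_a$. In the other $s\ell$ slots, put the spins in $|0\rangle$ and the legs of each edge in an independent state $\Theta$. Then permute the $n$ slots uniformly at random. Let $|\Psi\rangle$ purify the total state.

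### 2. The measurement on one edge

Fix $e=(a,b)$, with leg RDMs $\alpha,\beta$ and operator $K$. By Eq. (2),
$$\rho=(\alpha\otimes\beta)^{1/2}K(\alpha\otimes\beta)^{1/2}$$
is a state with marginals $\alpha$ and $\beta$. Let $\mathcal P$ symmetrize the two sides independently, and define
$$
\eta_M=\mathcal P\big((\alpha\otimes\beta)^{\otimes M}\otimes\Theta_a\otimes\Theta_b\big),\qquad
\xi_M=\mathcal P\big(\rho^{\otimes M}\otimes\Theta_a\otimes\Theta_b\big).
$$
The RDM of $\Psi$ on the $2n$ legs of $e$ is $\eta_M$.

Both partial traces of $\rho-\alpha\otimes\beta$ vanish. It is therefore a linear combination of the operators $(\chi_\mu-\chi_0)\otimes(\chi'_{\mu'}-\chi'_0)$, where primes refer to the side of $b$. Replace the $M$ pairs one at a time. For each replacement, first symmetrize that pair's two legs with the decoys on their respective sides, and use Eq. (8) twice. This gives
$$\|\xi_M-\eta_M\|_1=O(M/\ell^2)\to0. \tag{9}$$
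The same bound holds for $\xi_{M-1}$ and $\eta_{M-1}$, which have the same decoys and one pair fewer.

For $f,f'\in S_n$, let $\xi^{f,f'}$ be the state $\rho^{\otimes M}\otimes\Theta_a\otimes\Theta_b$ with its two sides permuted by $f$ and $f'$. Perform the pretty good measurement, with elements
$$(n!)^{-2}\,\xi_M^{-1/2}\,\xi^{f,f'}\,\xi_M^{-1/2}.$$
Inverses are taken on the support, and the projection onto the kernel is added to one element. On outcome $(f,f')$, join slot $f(k)$ at $a$ to slot $f'(k)$ at $b$, for all $k\le n$.

Let $G_{ij}$ be the sum of the elements that join $i$ to $j$. Then $\sum_iG_{ij}=\sum_jG_{ij}=\mathbb 1$. Keeping only the outcomes with $(f(k),f'(k))=(i,j)$ for some $k\le M$ gives
$$
nG_{ij}\ge\frac Mn\,\xi_M^{-1/2}(\rho_{ij}\otimes\xi_{M-1})\,\xi_M^{-1/2}=B_{ij}^\dagger B_{ij}, \tag{10}
$$
where
$$B_{ij}=\sqrt{M/n}\;K_{ij}^{1/2}\zeta_{ij}^{1/2}\xi_M^{-1/2},\qquad \zeta_{ij}=\alpha_i\otimes\beta_j\otimes\xi_{M-1}.$$
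In particular, averaging over either index,
$$\mathbb E_i\,B_{ij}^\dagger B_{ij}\le\mathbb 1,\qquad\mathbb E_j\,B_{ij}^\dagger B_{ij}\le\mathbb 1. \tag{11}$$

The support of $\rho_{ij}\otimes\xi_{M-1}$ lies in that of $\xi_M$. Hence $B_{ij}\xi_M^{1/2}=\sqrt{M/n}\,K_{ij}^{1/2}\zeta_{ij}^{1/2}$, and
$$
(B_{ij}-K_{ij}^{1/2})\,\eta_M^{1/2}
=B_{ij}\big(\eta_M^{1/2}-\xi_M^{1/2}\big)+K_{ij}^{1/2}\big(\sqrt{M/n}\,\zeta_{ij}^{1/2}-\eta_M^{1/2}\big).
$$
Also $\eta_M\ge(M/n)^2\,\alpha_i\otimes\beta_j\otimes\eta_{M-1}$. With Eq. (9), this gives $\|\zeta_{ij}-\eta_M\|_1\to0$, uniformly in $i,j$.

Now use the Powers–Størmer inequality $\|X^{1/2}-Y^{1/2}\|_2^2\le\|X-Y\|_1$ [25]. Bound the first term with Eqs. (9) and (11), and the second with $\|K\|$. The result is
$$\mathbb E_{i,j}\big\|(B_{ij}-K_{ij}^{1/2})\Psi\big\|^2\to0. \tag{12}$$

### 3. The marginals on the cover

Perform these measurements on all edges. They act on different legs, and their outcomes define an $n$-sheeted cover of $\hat G$ together with a state of its spins. Decomposing these states into pure states gives a finite ensemble.

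Let $S$ be the ball of radius $r$ around a node $a$ of $\hat G$. It is a tree. Let $0\le x\le\mathbb 1$ act on its spins, and let $\iota$ assign an independent, uniformly random slot to each node of $S$. Write $x_\iota$, $G_e$, $B_e$ and $K_e$ for the operators with the slots selected by $\iota$.

The event that these slots form a lift of $S$ has measurement element $\prod_{e\in E(S)}G_e$. There are always exactly $n$ lifts, and $S$ has $|S|-1$ edges. So by Eq. (10),
$$
\operatorname{Tr}[x\,\mathbb E\psi_{a,r}]
=\mathbb E_\iota\langle\Psi|x_\iota\prod_{e\in E(S)}(nG_e)|\Psi\rangle
\ge\mathbb E_\iota\Big\|x_\iota^{1/2}\prod_{e\in E(S)}B_e\,\Psi\Big\|^2. \tag{13}
$$

Order the edges $e_1,\dots,e_m$ of $S$ so that every initial segment is connected, and expand
$$
\prod_tB_{e_t}-\prod_tK_{e_t}^{1/2}
=\sum_t\Big(\prod_{u>t}B_{e_u}\Big)\Big(\prod_{u<t}K_{e_u}^{1/2}\Big)\big(B_{e_t}-K_{e_t}^{1/2}\big).
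$$
Apply the $t$-th term to $\Psi$ and take its mean square norm. Average first over the slot of the node added by $e_m$, then over that added by $e_{m-1}$, and so on. By Eq. (11), this removes the factors with $u>t$ without decreasing the value. The factors with $u<t$ have bounded norm. What remains tends to zero by Eq. (12).

The right-hand side of Eq. (13) is therefore
$$\mathbb E_\iota\langle\Psi|x_\iota\prod_{e\in E(S)}K_e|\Psi\rangle+o(1).$$
With probability $(M/n)^{|S|}\to1$, none of the selected slots is a decoy, and the expectation is then $\nu(x)$ by Eq. (3). Hence
$$\liminf_{\ell\to\infty}\operatorname{Tr}[x\,\mathbb E\psi_{a,r}]\ge\nu(x).$$
The same inequality for $\mathbb 1-x$ shows that the limit exists and equals $\nu(x)$. There are finitely many balls, each of finite dimension, so $\mathbb E\psi_{a,r}\to\nu_{a,r}$ in trace norm for all $a$. ∎
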